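# Online Selective Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective buy-at-bulk network design, $k$ wells of our choice, each supplying one unit, must be connected to a single refinery. We ask what happens when wells are discovered over time and the refinery's quota grows, so that both the choice of wells and their routes are made online.

We give a deterministic polynomial-time algorithm that is $O(\log k)$-competitive against the best offline design meeting the same quotas, where $k$ is the final quota. It works on any undirected graph, with any nondecreasing subadditive pricing function $C$ common to all edges. For general $C$ the ratio is optimal, even for randomized algorithms on stars.

When running time is not restricted, we determine the competitive ratio for each $C$ up to an absolute constant. It is $\max_{2^j\le k}\sum_{h\le j}C(2^h)/C(2^j)$.

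## 1 Introduction

### 1.1 The basic problem

An oil company keeps exploring while its refinery expands. Each year brings some new wells and a larger quota, and the company must lay enough pipe to meet that quota. Pipe is sold with a volume discount, and once laid it stays in the ground. The company can therefore err in two ways. It may route a well badly, or it may build toward a field that turns out to be small when another field turns out to be large.

We call this *online selective network design*. It contains three natural problems.

- *Selective network design* [3]: all wells are known and there is a single quota. With step function pricing this is the $k$-MST problem.
- *Online single-sink network design* [3]: the quota equals the number of wells discovered. With step function pricing this is the online Steiner tree problem.
- *Online design with outliers*: at every time, all but $q$ of the discovered wells must be connected.

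Awerbuch and Azar [3] made their single-sink and multi-sink algorithms online. Their selective algorithm is a dynamic program that needs all the wells in advance. Can selection be done online too, and how much does it add to the cost of online routing?

### 1.2 The results in this paper

We consider one sink, unit supplies and a known pricing function $C$. Let $k$ be the final quota, which the algorithm does not know, and define

$$\Lambda=\Lambda_k(C)=\max_{j:\,2^j\le k}\ \frac{C(1)+C(2)+C(4)+\dots+C(2^j)}{C(2^j)}\ \le\ 1+\log_2 k .$$

We prove the following.

- A deterministic polynomial-time algorithm is $O(\log k)$-competitive (Theorem 4.2).
- Without the restriction on time, a deterministic algorithm is $O(\Lambda)$-competitive (Theorem 3.6).
- For every $C$, no randomized algorithm has ratio below $\Lambda/8$, even on stars, where there are no routing decisions (Theorem 5.1).

Thus the optimal ratio is $\Theta(\log k)$ for step function pricing. For $C(x)=x^\alpha$ with $0<\alpha\le1$ it is $O(1/\alpha)$, although we do not attain that bound in polynomial time.

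Three tasks can each cost a logarithm: routing online, choosing wells online, and approximating the offline problem. The main work is to keep these losses from multiplying.

### 1.3 Comparison with existing solutions

We know of no earlier competitive algorithm for this problem, even for step function pricing.

The offline algorithm of [3], with the embedding of [7], has ratio $O(\log n)$. Polylogarithmic ratios are known for offline selection with edge-dependent prices [12].

When every well must be connected, Gupta, Ravi, Talwar and Umboh [11] give a deterministic $O(\log k)$-competitive algorithm. This matches the lower bound of Imase and Waxman [13]. Theorem 4.2 keeps that ratio while also choosing the wells.

Other online models allow requests to go unserved. In prize-collecting problems [15, 6] each request has its own penalty, whereas a quota ties the requests together. Incremental $k$-MST [14] has a growing quota, but all points are known from the start. The online quota salesman problem [2] minimizes the finishing time of a moving server.

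Several of our tools are borrowed.

- Thinning the cable types and splitting the price into rent-or-buy functions follow [10, 9].
- Opening a hub once enough rent has been paid nearby follows [4, 16, 11].
- Bounding the payments of an arbitrary subset of the requests is the subset-competitiveness of [5].
- Alternating stars and trees in Section 4 follows Guha, Meyerson and Munagala [10].
- The lower bound is in the style of those for online set cover [1].

## 2 Definitions and notations

We are given a connected undirected graph with positive integer lengths $l(e)$, distances $dist$, and a sink $s$. Several wells may share a node. The number of nodes and the number of wells are at most a known $n\ge2$. The pricing function $C$ is nondecreasing and subadditive, with $C(0)=0<C(1)$.

At time $t$ some wells are discovered and a quota $k_t$ is announced. Quotas are nondecreasing and never exceed the number of wells discovered. We assume that the final quota $k$ is at least 2. The algorithm must have at least $k_t$ wells *connected*, where connecting a discovered well fixes its path to $s$ forever. A well is *available* if it is discovered and not connected.

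The cost is $\sum_e l(e)C(f_e)$, where $f_e$ counts the paths through $e$. Buying the actual cables online on each edge loses only a constant factor [3, Section 4]. By subadditivity, we may price parts of a network separately and add the results. We may also describe routes as walks.

Let $OPT$ be the least cost of routing a set $S^*$ that contains, for every $t$, at least $k_t$ wells discovered by time $t$. Keeping only its earliest wells, we may assume $|S^*|=k$.

**Levels.** Let $J=\lceil\log_2 n\rceil$. Put $c_j=C(2^j)$ for $j\le J$ and $c_j=c_J2^{\lfloor (j-J)/2\rfloor}$ for $j>J$. Put $\pi_j=c_j/2^j$. Then $c_j\le c_{j+1}\le 2c_j$, and for integers $1\le x\le n$,

$$c_j\le C(x)\le 2\pi_jx\ \text{ if }x\ge2^j,\qquad \pi_jx/2\le C(x)\le c_j\ \text{ if }x\le 2^j. \tag{1}$$

The algorithms use $C$ only through the numbers $c_j$. If $C$ is given by a list of cables, the estimates of [3, Observation 3.1] can replace them, changing only constants.

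Let $Q=2^{12}$ and $j_0=0$. Let $j_i$ be the least $j$ with $c_j\ge Qc_{j_{i-1}}$ and $\pi_j\le\pi_{j_{i-1}}/Q$. *Level* $i$ has capacity $u_i=2^{j_i}$, cost $\sigma_i=c_{j_i}$ and unit price $\delta_i=\sigma_i/u_i$. Stop at the first $L$ with $u_L\ge n$, and set $\sigma_{L+1}=\infty$. For $1\le i\le L+1$ define

$$\varphi_i(x)=\min(\delta_{i-1}x,\ \sigma_i),\qquad M_i=\sigma_i/\delta_{i-1},\qquad \varphi=\sum_i\varphi_i .$$

For $1\le i\le L$ we have $Qu_{i-1}\le M_i\le u_i/Q$. Summing geometric series gives

$$\varphi(x)\le2\delta_0x,\qquad \varphi(x)\le 2(\sigma_i+\delta_ix)\quad(0\le i\le L). \tag{2}$$

**Observation 2.1** *For integers $1\le x\le n$, $\varphi(x)=\Theta(C(x))$.*

**Proof:** Let $u_{i-1}\le x\le u_i$. By (1), $C(x)\le2\varphi_i(x)$.

The terms of $\varphi(x)$ before the $i$-th total at most $2\sigma_{i-1}\le2C(x)$. Those after it total at most $2\delta_ix\le4C(x)$. Since $j_i-1$ failed the test defining $j_i$, either $\sigma_i<2Q\sigma_{i-1}$ or $\delta_{i-1}<2Q\delta_i$. In both cases (1) gives $\varphi_i(x)\le4Q\,C(x)$. ∎

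From now until Section 5, all networks are priced by $\varphi$. As $\varphi$ is concave, some cheapest routing of $S^*$ is a tree $T$ rooted at $s$. For $X\subseteq S^*$, let $F_X(e)$ count the wells of $X$ below the edge $e$ of $T$, and write $F=F_{S^*}$.

**Definition 2.1** *Let $cost_i(X)=\sum_{e\in T}l(e)\varphi_i(F_X(e))$ and $cost(X)=\sum_i cost_i(X)$. Let*

$$\psi_i(x)=\sum_{h\ge0}\varphi_i(x/2^h),\qquad \Psi_i=\sum_{e\in T}l(e)\psi_i(F(e)),\qquad\Psi=\sum_i\Psi_i .$$

**Observation 2.2** $cost(S^*)\le\Psi=O(\Lambda\cdot OPT)$.

**Proof:** The first inequality holds because $\varphi_i\le\psi_i$. For the second, let $x\le k$ be a positive integer with $2^j\le x<2^{j+1}$. The function $\varphi$ is concave, and it is linear on $[0,1]$. Hence

$$\sum_h\varphi(x/2^h)\le2\sum_{h=0}^{j}\varphi(2^h)+2\varphi(1)=O(c_0+\dots+c_j)=O(\Lambda\varphi(x)).$$

Sum over the edges of $T$ and use $cost(S^*)=O(OPT)$. ∎

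The *level-$i$ trunk* of $X$ is the subtree $H$ formed by $s$ and the edges with $F_X(e)\ge M_i$. We write $|H|$ for its length. The *rent* of $v\in X$ is the length of its path in $T$ up to $H$. With the convention $\infty\cdot0=0$,

$$cost_i(X)=\delta_{i-1}\sum_{v\in X}rent(v)+\sigma_i|H|. \tag{3}$$

## 3 The online algorithm and its analysis

We connect wells in two ways. A batch of wells may get a network of its own, or wells may be routed through a shared system of hubs. We describe the hubs first.

### 3.1 Hubs and tolls

Let $r_j=4^{j-1}$ for $j\ge0$. For each level $1\le i\le L+1$ and each scale $j$ we keep a set $N_{ij}$ of *hubs*, initially $\{s\}$. A well $v$ is *exposed* at $(i,j)$ if $dist(v,N_{ij})>2r_j$. Its *toll* is the sum of $\delta_{i-1}r_j$ over the pairs at which it is exposed. Hubs are never removed, so tolls never rise.

A well $v$ may *pay* a fraction $\theta\in(0,1]$ of its toll. For each $(i,j)$ at which $v$ is exposed, this leaves an $(i,j)$-*deposit* of weight $\theta$ at $v$. If the $(i,j)$-deposits within distance $r_j$ of $v$ now weigh at least $M_i$, then $v$ joins $N_{ij}$. A payment of zero has no effect.

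In a *trial* $(A,p)$, the wells of $A$ in turn pay the smaller of $p$ and their current toll. A well whose toll is at most $p$ *pays in full*. A trial runs on a copy of the state. To *commit* it is to add its deposits and hubs to the real state.

The algorithm proceeds in steps. Each step commits at most two trials, both run from the state at the start of that step.

**Lemma 3.1** *(a) The sum $\sum_{i\le L}\sum_j\sigma_ir_j|N_{ij}\setminus\{s\}|$ is at most twice the total of the committed payments. (b) In a set of diameter at most $r_j$, the $(i,j)$-deposits weigh at most $3M_i$.*

**Proof:** (a) Each hub is backed by deposits of weight at least $M_i$ within distance $r_j$. These cost at least $M_i\delta_{i-1}r_j=\sigma_ir_j$. Two hubs backed by the same deposit are within $2r_j$ of each other, so neither was present when the other was created. They therefore come from different trials of the same step. Thus a deposit backs at most two hubs.

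(b) Suppose that a deposit in the set leaves the set's weight, as its own trial sees it, at $M_i$ or more. The payer becomes a hub, and no well of the set is exposed afterwards. So the first step that takes the real weight to $M_i$ or more leaves it below $2M_i+2$. The next step that deposits in the set adds at most 2 and ends all deposits there. Finally, $2M_i+4\le3M_i$. ∎

**Lemma 3.2** *Wells can be routed online through the hubs at total cost $O(P+P')$. Here $P$ is the total of the committed payments, and $P'$ is the sum of the tolls of the wells at the times they are routed.*

**Proof:** Consider a well $v$ not located at $s$. Let $j^*\ge1$ be least with $dist(v,s)\le2r_{j^*}$. Let $i_0$ be the highest level at which $v$ is not exposed at scale 0. For $0<j<j^*$, let $i_j$ be the highest level not exceeding $i_{j-1}+1$ at which $v$ is not exposed at scale $j$. In either case take 0 if there is no such level. We have $i_j\le L$ because $N_{L+1,j}=\{s\}$.

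The route visits $x_0,\dots,x_{j^*}=s$ along shortest paths, which we call *links*. For $j<j^*$, the stop $x_j$ is $v$ if $i_j=0$, and otherwise a hub of $N_{i_j,j}$ other than $s$. The first stop is at the location of $v$, since $2r_0<1$.

A hub of $N_{i,j-1}$ owns at most one link for each target level $1,\dots,i+1$, and at most one link to $s$. To leave $x_{j-1}$, we follow its link for the required target if it has one. Otherwise we create a link to $v$, to $s$, or to a hub of $N_{i_j,j}$ within $2r_j$ of $v$, as required. Links from or to level 0 are private to $v$.

By induction, $dist(v,x_j)\le4r_j$ and every link entering scale $j$ has length at most $3r_j$. Indeed, a new link has length at most $4r_{j-1}+2r_j=3r_j$. Following any link ends within $4r_{j-1}+3r_j=4r_j$ of $v$.

Price each link by (2) at the lower of its two levels, and a link to $s$ at the level of its start. Level 0 has no fixed cost. The links of a hub in $N_{ij}$ have total fixed cost $O(r_j(\sigma_1+\dots+\sigma_i))=O(r_j\sigma_i)$. By Lemma 3.1(a), the fixed costs total $O(P)$.

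The remaining cost due to $v$ is $O(\sum_{j<j^*}a_j)$, where $a_j=\delta_{i_j}r_j$. If $j\ge1$ and $i_j=i_{j-1}+1$, then $a_j\le a_{j-1}/2$. Otherwise $v$ is exposed at $(i_j+1,j)$, and $a_j$ is a term of its toll. Hence $\sum_j a_j$ is at most twice the toll. ∎

The next lemma holds whatever the other wells pay.

**Lemma 3.3** *Mark at most one committed payment of each well of $S^*$. The marked payments total $O(\Psi)$.*

**Proof:** Fix a level $i$. Write $M=M_i$ and $\delta=\delta_{i-1}$, and let $H$ be the level-$i$ trunk of $S^*$. We show that the marked deposits of level $i$ cost $O(\Psi_i)$.

The deposits of $v$ at scales $r<8\,rent(v)$ cost $O(\delta\,rent(v))$. By (3) these total $O(\Psi_i)$.

Now consider a deposit at a scale $r\ge8\,rent(v)$. Since $dist(v,s)>2r$, the path of $v$ enters $H$ at depth more than $r$. View edges as continuous segments, and assign the deposit to the point at distance $r/8$ above that entry point. The wells assigned at scale $r$ to a segment of length $r/2$ form a set of diameter at most $r$. By Lemma 3.1(b), their deposits weigh at most $3M$.

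Split $H$ into edge-disjoint descending paths, each of which continues, at every node below its top, toward a deepest leaf. Every point other than $s$ lies strictly below the top of exactly one path. A path of length $\ell$ receives deposits only at scales $r\le8\ell$.

Fix such a path and measure positions from its top. At scale $r$, the positions up to $r$ receive weight at most $6M$. Summed over scales, these deposits cost $O(\delta M\ell)=O(\sigma_i\ell)$.

Every other deposit on the path lies in a segment $(t,2t]$ with $t\in\{\ell/2,\ell/4,\dots\}$ and $r<2t$. Let $F_t\ge M$ be the load just above position $t$. At scale $r$ the segment receives weight at most $\min(12Mt/r,\ F_t)$. The scales $r\le Mt/F_t$ contribute a geometric series, and there are $O(1+\log(F_t/M))$ others. So the segment costs

$$O\big(\sigma_it\,(1+\log(F_t/M))\big)=O\big(t\,\psi_i(F_t)\big).$$

Loads on $(t/2,t)$ are at least $F_t$, so we charge this to that segment's share of $\Psi_i$. The segments charged are disjoint. The terms $\sigma_i\ell$ total $\sigma_i|H|\le\Psi_i$. ∎

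### 3.2 Choosing the wells

An *offer* of size $m$ is a set of $m$ available wells with a network of their own connecting them to $s$. At the start of each step, a subroutine supplies an offer for each power of two $m$. Let $B(m)$ be its cost, with $B(m)=\infty$ if fewer than $m$ wells are available. The offer of size 1 is always a nearest available well on a shortest path.

There are two dangers. A large batch may be bought when few wells are needed. Also, many good batches may each pay separately for what is a single trunk in $T$. We meet the first by spending on each size before moving to the next. We meet the second by making every batch pay a comparable amount into the hubs.

The algorithm keeps counters $y_0,y_1,\dots$, initially zero. While fewer than $k_t$ wells are connected, it performs the following step.

1. Let $j$ be least with $y_j<300\,B(2^{j+1})$, and call $j$ the *class* of the step. Let $A$ be the wells in the offer of size $2^j$. Let the *plan* be that offer, and put $p=B(2^j)/2^j$.
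2. Run the trial $(A,p)$, and let $z$ be the total paid. If $z\ge p|A|/4$, go to 4.
3. Make this trial the plan. Replace $A$ by the wells that paid in full. Replace $p$ by $p/2$, or by 0 if $z=0$. Go to 2.
4. Commit the last trial. If the plan is the offer, connect $A$ by its network. Otherwise commit the plan too, and route $A$ by Lemma 3.2. Add $p|A|$ to $y_j$.

If $j\ge1$, the choice of $j$ gives

$$B(2^j)\le y_{j-1}/300, \tag{4}$$

so the offer in line 1 exists.

The plan always costs at most $p|A|$, where the cost of a trial is the total paid in it. Indeed, line 3 removes fewer than a quarter of the wells, and the trial cost less than a quarter of the old $p|A|$. In particular $A$ never becomes empty.

Once $p$ is below the least possible positive toll, each further round either removes a well, sets $p=0$, or goes to line 4. So the loop has polynomially many rounds.

**Lemma 3.4** *There is a set $\mathcal J$ of indices such that the algorithm pays $O(\Psi+\sum_{j\in\mathcal J}B_j)$. Here $B_j$ is the value of $B(2^{j+1})$ at a moment when some set $U_j$ of $2^{j+5}$ wells of $S^*$ was available.*

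**Proof:** Let $p$ and $A$ have their final values in a step. The step commits payments of at most $2p|A|$. It also either buys a network of cost $p|A|$ or routes wells whose tolls total at most $p|A|$. By Lemma 3.2, the algorithm pays $O(\sum_j y_j)$, where $y_j$ now denotes the final value of the counter.

Call a connected well outside $S^*$ an *extra*, and let $E$ be the number of extras at the start of a step. At least $k_t$ wells of $S^*$ have been discovered, and fewer than $k_t$ wells are connected. So more than $E$ wells of $S^*$ are available. In particular $B(1)\le cost(S^*)$, and (4) also holds for $j=0$ if we put $y_{-1}=300\,cost(S^*)$.

Mark the payments made by wells of $S^*$ in the last trial of each step. All wells in that trial are connected in that step, so no well is marked twice. Let $Z_j$ be the marked total in class $j$. By Lemma 3.3, $\sum_jZ_j=O(\Psi)$.

Put $j$ in $\mathcal J$ if the last step of class $j$ starts with $E\ge2^{j+5}$. Take $B_j$ and $U_j$ at that moment. By line 1 and (4),

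$$y_j\le300B_j+y_{j-1}/300 .$$

If $j\notin\mathcal J$, the steps of class $j$ connect fewer than $33\cdot2^j$ extras altogether. By (4), each of them pays at most $y_{j-1}/(300\cdot2^j)$ in the last trial of its step. Since $p|A|\le4z$ in that trial,

$$y_j\le4Z_j+\tfrac{132}{300}\,y_{j-1}.$$

In both cases the coefficient of $y_{j-1}$ is below $1/2$. Summing over $j$ proves the lemma. ∎

The sets $U_j$ may all use the same edges of $T$. We can trim them so that each edge is charged only a geometric sequence of loads.

**Lemma 3.5** *There are sets $X_j\subseteq U_j$ with $|X_j|\ge2^{j+4}$ such that $\sum_{j\in\mathcal J}cost_i(X_j)\le4\Psi_i$ for every level $i$.*

**Proof:** Treat the even and odd indices separately. All sums below are over one parity.

Let $W_j(e)=\sum_{h<j}F_{U_h}(e)$. Obtain $X_j$ from $U_j$ by deleting every well that lies below an edge with $F_{U_j}(e)\le W_j(e)$. The topmost such edges have disjoint subtrees. So at most $\sum_{h<j}|U_h|\le|U_j|/3$ wells are deleted.

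Fix an edge $e$, and consider the indices with $F_{X_j}(e)>0$. For each of them, $F_{U_j}(e)$ exceeds the sum of its predecessors and is at most $F(e)$. The partial sums of these loads therefore at least double each time and end below $2F(e)$. Counting back from the last, the loads are at most $2F(e),F(e),F(e)/2,\dots$ Hence

$$\sum_j\varphi_i(F_{X_j}(e))\le\sum_{h\ge0}\varphi_i(2F(e)/2^h)\le2\psi_i(F(e)).$$

Sum over the edges and the two parities. ∎

**Theorem 3.6** *With unrestricted running time, there is a deterministic $O(\Lambda_k(C))$-competitive algorithm for online selective network design.*

**Proof:** Let the subroutine return cheapest offers. Then $B_j\le cost(X_j)$. By Lemmas 3.4 and 3.5 the algorithm pays $O(\Psi)$, and Observation 2.2 applies. ∎

## 4 A polynomial-time algorithm

Only the offers remain to be computed efficiently. An offline $O(\log n)$ approximation would multiply our bound by $\log n$. We use a subroutine whose loss can be divided unevenly among the levels. It will lose little on the levels that Lemma 3.5 charges many times.

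We rely on Garg's theorem [8]: given a finite metric and an integer $q$, a tree on $q$ points of at most twice the minimum length can be found in deterministic polynomial time.

**Lemma 4.1** *Let $m\ge2$ be a power of two, and let $I$ be least with $u_I\ge m$. In deterministic polynomial time we can find an offer of size $m$ with the following property. For every set $X\subseteq S^*$ of at least $8m$ available wells, and all positive $w_1,\dots,w_I$ with $\sum_i1/w_i\le1$, its cost is $O(\Phi)$, where*

$$\Phi=cost(X)+\sum_{i\le I}w_i\,cost_i(X).$$

**Proof:** We first describe a procedure with positive parameters $R,\tau_1,\dots,\tau_I$.

A *group* is a set of wells routed to one of its members, its *center*. Its *radius* is the largest distance from a member to the center. Begin with a singleton group for each available well within distance $R$ of $s$, and put $D_0=0$.

Stage $i=1,\dots,I$ starts with groups of size $u_{i-1}$ and radius at most $D_{i-1}$. Let $b_i$ be the power of two in $[64M_i,128M_i)$, so that $u_{i-1}<b_i<u_i$. Put

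$$b=\min(m,b_i),\qquad a=\min(m,u_i),\qquad q=a/b,$$
$$\rho_i=\tau_i/\delta_{i-1}+D_{i-1},\qquad \lambda_i=\tau_ia/\sigma_i+12\rho_iq,\qquad D_i=5\rho_i+2\lambda_i .$$

The stage has two phases.

- *Stars.* While some unmerged center has at least $b/u_{i-1}$ unmerged centers, itself included, within distance $4\rho_i$, merge that many groups by routing directly to it. Discard the groups left over. Each resulting *star* has size $b$ and radius at most $5\rho_i$.
- *Trees.* While Garg's algorithm finds a tree of length at most $2\lambda_i$ on $q$ unmerged star centers, merge those stars by routing along it. Discard the stars left over. Each resulting group has size $a$ and radius at most $D_i$.

If a group survives stage $I$, it has $m$ wells. We route it from its center to $s$.

*The cost.* By (2), the star phase costs $O(\delta_{i-1}\rho_i)$ per well. The tree phase is free if $q=1$. Otherwise $b\ge M_i$, and it costs $O(\sigma_i\lambda_i/a)=O(\delta_{i-1}\rho_i)$ per well.

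For $i<I$ we have $a=u_i$ and $\delta_iq=\sigma_i/b_i\le\delta_{i-1}/64$. Therefore

$$\delta_i\rho_{i+1}=\tau_{i+1}+\delta_iD_i\le\tau_{i+1}+2\tau_i+\Big(\frac5Q+\frac{24}{64}\Big)\delta_{i-1}\rho_i .$$

The last coefficient is below $1/2$, so $\sum_i\delta_{i-1}\rho_i\le6\sum_i\tau_i$. The offer thus costs

$$O\Big(m\sum_i\tau_i+\varphi(m)R\Big). \tag{5}$$

*Some group survives.* Suppose that

$$R\ge cost(X)/\varphi(m),\qquad \tau_i\ge130\,w_i\,cost_i(X)/m\quad(i\le I). \tag{6}$$

Fewer than $m$ wells of $X$ are farther than $R$ from $s$. Otherwise, subadditivity at each depth of $T$ would give $cost(X)>R\varphi(m)$.

Consider stage $i$, and let $H$ be the level-$i$ trunk of $X$. Call a well of $X$ *good* if its rent is at most $\tau_i/\delta_{i-1}$. At most $\delta_{i-1}\sum_v rent(v)/\tau_i$ wells are not good. Place each good well on an Euler tour of $H$, at one visit to the point where its path enters $H$.

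Cut the tour into at most $|H|/\rho_i+1$ arcs of length at most $2\rho_i$. The groups holding the good wells of one arc have centers within $4\rho_i$ of each other. Fewer than $b/u_{i-1}$ of them can be left over. So the number of good wells discarded in the star phase is at most

$$b(|H|/\rho_i+1)\le128\,\sigma_i|H|/\tau_i+b .$$

Next cut the tour into at most $2\sigma_i|H|/(\tau_ia)+1$ arcs of length at most $\tau_ia/\sigma_i$. A star holding a good well has its center within $6\rho_i$ of that well's place on the tour. If the good wells of one arc met $q$ leftover stars, visiting their centers in tour order would give a path of length at most $\lambda_i$. The phase would then not have ended. So the tree phase discards at most $2\sigma_i|H|/\tau_i+a$ good wells.

By (3) and (6), stage $i$ discards at most $m/w_i+a+b$ wells of $X$. The terms $a+b$ total at most $4m$ over all stages. Hence fewer than $6m$ wells of $X$ are lost, and a group survives.

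*The parameters.* Let $\Delta$ be the diameter of the graph. Try every power of two $\Gamma$ between $\varphi(1)$ and $260\,m\varphi(1)\Delta$. For each, try every vector of positive integers $n_1,\dots,n_I$ with sum at most $2I$, and set

$$R=\Gamma/\varphi(m),\qquad\tau_i=n_i\Gamma/(mI).$$

There are at most $4^I\le m^2$ such vectors. Also try the $m$ nearest available wells, routed on shortest paths. Return the cheapest offer found.

The nearest wells suffice if $\Phi=0$ or $\Phi\ge m\varphi(1)\Delta$. Otherwise some $\Gamma$ lies in $[130\Phi,260\Phi)$. For that $\Gamma$, the integers $n_i=\max(1,\lceil130\,w_i\,cost_i(X)I/\Gamma\rceil)$ have sum at most $2I$ and satisfy (6). The bound (5) is then $O(\Gamma)=O(\Phi)$. ∎

**Theorem 4.2** *There is a deterministic polynomial-time $O(\log k)$-competitive algorithm for online selective network design.*

**Proof:** Use the offers of Lemma 4.1. The weights appear only in the analysis, so they may depend on $k$.

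Let $I$ be least with $u_I\ge k$. For $1\le i\le I$, let $\nu_i$ be one plus the number of powers of two in $[M_i,M_{i+1})$ that are at most $k$. Then $\nu=\sum_i\nu_i=O(\log k)$. Put

$$\mu_i=\sum_{h=i}^I2^{i-h}\nu_h,\qquad w_i=2\nu/\mu_i .$$

Then $\sum_i1/w_i\le1$ and $w_i\le2\nu$. We claim that

$$\sum_{i\le I}w_i\psi_i(x)=O(\nu\,\varphi(x))\qquad(1\le x\le k). \tag{7}$$

Let $g\le I$ be the highest level with $M_g\le x$, or 0 if there is none. For $i>g$ we have $\psi_i(x)=2\varphi_i(x)$, so these terms total at most $4\nu\varphi(x)$. For $i\le g$,

$$\psi_i(x)\le\sigma_i\big(\lfloor\log_2(x/M_i)\rfloor+3\big)\le3\sigma_i\sum_{h=i}^g\nu_h\le3\sigma_i2^{g-i}\mu_i .$$

These terms total at most $6\nu\sum_{i\le g}2^{g-i}\sigma_i$. If $g\ge1$ this is at most $12\nu\sigma_g\le12\nu\varphi(x)$, and otherwise it is zero. This proves (7).

For $j\in\mathcal J$ we have $2^{j+1}\le k$ and $|X_j|\ge8\cdot2^{j+1}$. So Lemma 4.1 applies to $X_j$ with an initial segment of these weights. By Lemma 3.5 and (7),

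$$\sum_{j\in\mathcal J}B_j=O\Big(\Psi+\sum_{i\le I}w_i\Psi_i\Big)=O(\Psi+\nu\cdot cost(S^*))=O(\log k)\cdot OPT .$$

Lemma 3.4 and Observation 2.2 complete the proof. ∎

## 5 A lower bound for every pricing function

**Theorem 5.1** *For every $C$ and $k$, every randomized online algorithm has competitive ratio at least $\Lambda_k(C)/8$ on stars with quotas at most $k$.*

**Proof:** Let $j$ attain the maximum defining $\Lambda$. We may assume $j\ge1$. Put $N=\lceil2j\Lambda k\rceil$, and take a star with center $s$ and $N^j$ edges of length 1.

In stage 0 all leaves are *alive*. In each stage $h=1,\dots,j$, a uniformly random $1/N$ fraction of the living leaves stays alive. In stage $h\ge0$, wells are discovered until each living leaf has $2^h$ of them, and the quota becomes $2^h$. The last living leaf meets all the quotas, so $OPT\le C(2^j)$.

By averaging, it suffices to consider a deterministic algorithm. Call it *lucky* if, for some $h<j$, it has used at most $\Lambda k$ leaves by the end of stage $h$ and one of them is alive in stage $h+1$. This has probability at most $j\Lambda k/N\le1/2$.

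Suppose that it is not lucky. If it uses more than $\Lambda k$ leaves, it pays at least $\Lambda k\,C(1)\ge\Lambda\, C(2^j)$.

Otherwise, a leaf used by the end of stage $h$ never holds more than $2^h$ wells. Number the wells in order of connection, and divide the final cost of each edge equally among its wells. The wells numbered in $(2^{h-1},2^h]$ are connected by the end of stage $h$. By (1), each of them has a share of at least $C(2^h)/2^{h+1}$. The total is at least

$$\tfrac14\sum_{h\le j}C(2^h)=\tfrac14\Lambda\,C(2^j).$$

The expected cost is therefore at least $\Lambda\,C(2^j)/8$. ∎
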